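\documentclass[a4paper,10pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\OP}{\mathcal O_{\mathbb P}}
\newcommand{\vt}{\vartheta}
\newcommand{\tw}{\widetilde\omega_n}
\newcommand{\ta}{\widetilde\alpha}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\begin{document}

\begin{center}
\LARGE A short proof of the invariance principle for\\
multiscale scanning with nuisance parameters
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
K\"onig, Munk and Werner showed that a calibrated multiscale likelihood ratio
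statistic with estimated parameters can be coupled with a distribution-free
Gaussian statistic, provided that very small and very large scales are left
out. We give an elementary proof which imports no Gaussian approximation
theorem. The linearized statistic is a single maximum of affine functions. We
replace it by a soft maximum plus a Gumbel variable, whose distribution
function is explicit. One Lindeberg computation then bounds the Wasserstein
distance, and the quantile transform supplies the coupling. The argument needs
no slicing of scales, no truncation, no Strassen theorem and no tuning
parameter. It also improves the exponent in the rate from $1/8$ to $1/6$ and
admits a wider range of scales.
\end{abstract}

\noindent\textit{AMS classification numbers:} 60F17, 60G50, 62E17, 62F03.

\section{Introduction}

Multiscale scan statistics locate anomalies in a random field by running local
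tests on regions of many sizes and taking a calibrated maximum, see e.g.\
\citet{ds01,fms14,pwm18}. Critical values are usually simulated from a
Gaussian field. \citet{kmw23}, henceforth KMW, proved an invariance principle
behind this practice when the null distribution contains unknown parameters.
This note gives a short, self-contained proof of their theorem.

\subsection{Setup}

Let $F_{\theta,\xi}$, $(\theta,\xi)\in\Theta\times\Xi\subseteq
\R^{d_1}\times\R^{d_2}$, be distributions on $\R$ with densities or mass
functions $f_{\theta,\xi}$. We abbreviate $\vt=(\theta,\xi)$. The theorem
concerns a field without anomalies,
\[
Y_i\sim F_{\vt_0}\quad\text{i.i.d.},\qquad i\in I_n^d:=\{1,\dots,n\}^d,
\]
whose parameter $\vt_0$ is estimated from $Y$ by $\hat\vt_n$. The local
statistic on a region $R\subseteq I_n^d$ is
\[
T_R(Y,\vt):=\left(2\log\frac{\sup_{\theta'\in\Theta}\prod_{i\in R}
f_{\theta',\xi}(Y_i)}{\prod_{i\in R}f_{\theta,\xi}(Y_i)}\right)^{1/2}.
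\]
From a system $\cR_n$ of regions we keep
$\cR:=\{R\in\cR_n: r_n\le|R|\le m_n\}$, which is understood to be non-empty.
For a field $z$ put $z_R:=|R|^{-1/2}\sum_{i\in R}z_i$. Given scale
calibrations $\omega_n,\tw$ and a field $X$ of i.i.d.\ standard normal
variables, the statistics to be compared are
\[
\hat T_n:=\max_{R\in\cR}\tw(|R|)\bigl[T_R(Y,\hat\vt_n)-\omega_n(|R|)\bigr],
\qquad
M_n(X):=\max_{R\in\cR}\tw(|R|)\bigl[|X_R|-\omega_n(|R|)\bigr].
\]

\subsection{Gaussian approximation of multiscale statistics}

For known parameters, \citet{fms14} treated $d=1$ by strong approximation of
partial sums. In general dimension, \citet{pwm18} and \citet{kmw20} couple only
the maxima, by means of a theorem of \citet{cck14}.

For an estimator converging at rate $s_n^{-1}$, the main theorem of KMW
(Theorem~3.6 in the arXiv version) reads as follows. Let $\alpha,\ta$ and
$\beta,\widetilde\beta$ be the logarithmic growth exponents of $\omega_n,\tw$
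and of their derivatives in their Assumption~3, and set
\[
\gamma:=12+6\ta+2\max\{\tfrac12,\alpha,\ta\}+2\max\{\beta,\widetilde\beta,0\}.
\]
If the model is regular, $\#\cR_n$ grows polynomially, and
\begin{equation}\label{eq:scales}
\log^\gamma n=o(r_n),\qquad m_n=o(s_n),
\end{equation}
then $Y$ and $X$ can be coupled so that, uniformly in the true parameter,
\begin{equation}\label{eq:kmw}
|\hat T_n-M_n(X)|=\OP\left(\frac{\log^{\ta}n}{r_n}\sqrt{\frac{m_n}{s_n}}
+\Bigl(\frac{\log^\gamma n}{r_n}\Bigr)^{1/8}\right).
\end{equation}

\paragraph{Existing arguments.}
KMW start from the coupling of uncalibrated maxima in \citet{kmw20}. That
result combines a symmetrization argument with \citet{cck14}, which in turn
rests on Stein's method and Strassen's theorem. To accommodate the calibration,
KMW cut the scales into slices on which $\omega_n$ and $\tw$ are nearly
constant, apply the coupling on each slice, and balance the resulting errors.

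Slicing can be avoided by quoting the coupling for non-centred maxima of
\citet[Theorem~3.1]{cck16}, who name multiscale testing as an application.
This is the closest predecessor of our Lemma~\ref{lem:coupling}. The difficulty
then lies inside the quoted result, which needs smoothed indicators of
arbitrary Borel sets, a Slepian--Stein interpolation with truncation terms,
and again Strassen's theorem to produce the coupling.

\subsection{Our contribution and outline of the paper}

\paragraph{Our contribution.}
We replace the imported coupling and the slicing by one lemma, proved from
scratch in about a page. For a maximum $h$ of $p$ affine functions with slopes
$a_k$, and a standardized i.i.d.\ field $Z$ with sub-exponential tails, it
provides a coupling with
\[
\E|h(Z)-h(X)|\le C(1+\log p)\max_k\|a_k\|_3 .
\]
The same lemma gives the only maximal inequality for $Y$ that is needed. The
effect of estimating $\vt_0$ is then read off from an exact identity. The
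outcome contains \eqref{eq:kmw} and shows that its first term is redundant.

\paragraph{Outline of the paper.}
Section~\ref{sec:method} explains the method and its sources.
Section~\ref{sec:theory} states the result and deduces \eqref{eq:kmw}, and
Section~\ref{sec:discussion} comments on its scope. The complete proof is in
Appendix~\ref{sec:proofs}.

\section{Proposed method: Gumbel smoothing}\label{sec:method}

Only two real random variables have to be coupled, so it suffices to bound the
$L^1$ distance of their distribution functions. Write $h=\max_k\ell_k$ and
$S=\sum_ke^{\ell_k}$, and let $G$ be a standard Gumbel variable. Then
$\log S(z)+G$ differs from $h(z)$ by at most $\log p+2$ in mean, and its
distribution function is
\[
g_x(z)=\exp\bigl(-e^{-x}S(z)\bigr),\qquad x\in\R.
\]
The third derivatives of $g_x$ in $z$, integrated over $x$, are bounded by a
Gamma integral. This is all that Lindeberg's method requires. We apply it
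along the mixtures of the two marginal laws, so that the errors from all
coordinates are evaluated at the same random field and can be summed.

The ingredients have a history. Soft maxima were used for universality by
\citet{t02} and \citet{c05}, and for Gaussian approximation of maxima by
\citet{cck13}. The stability of the Gibbs weights in \eqref{eq:q} below appears
in \citet{t02}. It is also used by \citet{s23}, who compares \emph{expected}
suprema for bounded coordinates in terms of $\ell^3$ and $\ell^4$ norms. The
function $\E g_x$ is the generating function of \citet{ds88}, and the related
logistic smoother $(1+e^{-x}S)^{-1}$ is used by \citet{gz26} and
\citet{cckk26}. Interpolation through mixtures is used by \citet{ky17}, and is
a continuous form of the random-order Lindeberg method of \citet{dz20}. Our
simplification consists in integrating over the threshold $x$, which turns the
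comparison for this one explicit family of functions directly into a coupling.

\section{Assumptions and detailed theory}\label{sec:theory}

\subsection{Notation}

Let $U\times V\subseteq\Theta\times\Xi$ be open. The true parameter $\vt_0$
ranges over a set $\cK\subseteq U\times V$, and all order symbols are uniform
over $\cK$. Thus $A_n=\OP(a_n)$ means
\[
\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{\vt_0\in\cK}
\PP_{\vt_0}\bigl[|A_n|>Ca_n\bigr]=0,
\]
and similarly for $o_{\PP}$. Let $m(\vt)$ and $v(\vt)$ be the mean and the
variance of $F_\vt$. The standardized field $Z(\vt)$ has entries
$(Y_i-m(\vt))/\sqrt{v(\vt)}$ and normalized sums $Z_R(\vt)$.

\subsection{Assumptions and examples}

The next three assumptions are those parts of Assumptions~1--3 of KMW that we
use.

\begin{assumption}[Model]\label{ass:model}
There are constants $c_1>1$ and $c_2,c_v,C_T>0$ such that:
\begin{enumerate}
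\item[(a)] $\PP_\vt[|Y_i|>t]\le c_1e^{-c_2t}$ for all $t>0$ and
$\vt\in U\times V$.
\item[(b)] $v>c_v$ on $U\times V$.
\item[(c)] $m$ is differentiable with bounded gradient on $U\times V$.
\item[(d)] $v$ is differentiable with bounded gradient on $U\times V$.
\item[(e)] With some $\varepsilon_n=o_{\PP}(1)$, for all $R\in\cR$ and
$\vt\in U\times V$,
\[
\bigl|T_R^2(Y,\vt)-Z_R^2(\vt)\bigr|\le
C_T(1+\varepsilon_n)\,|R|^{-1/2}\,|Z_R(\vt)|^3 .
\]
\end{enumerate}
\end{assumption}

\begin{assumption}[Regions]\label{ass:regions}
$\#\cR_n\le c_3n^{c_4}$ for some constants $c_3,c_4>0$.
\end{assumption}

\begin{assumption}[Calibration]\label{ass:omega}
$0<\tw(|R|)\le C_\omega\log^{\ta}(n^d/|R|)$ for all $R\in\cR$, with constants
$C_\omega>0$ and $\ta\ge0$.
\end{assumption}

No condition is placed on the real numbers $\omega_n(|R|)$. Monotonicity and
smoothness of $\tw$ are not required, nor are lower bounds on the derivatives
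of $v$. As in KMW, the estimator satisfies
\begin{equation}\label{eq:rate}
\|\hat\vt_n-\vt_0\|_2=\OP(s_n^{-1}),\qquad s_n\to\infty.
\end{equation}
The set $\cK$ of uniformity may be any subset of $U\times V$ for which
\begin{equation}\label{eq:segment}
\inf_{\vt_0\in\cK}\PP_{\vt_0}\bigl[\text{the segment from $\vt_0$ to
$\hat\vt_n$ lies in }U\times V\bigr]\to1 .
\end{equation}

\begin{remark}\label{rem:uniform}
Property \eqref{eq:segment} is implicit in KMW, whose proof conditions on
$\hat\vt_n\in U\times V$ and then applies the mean value theorem. It follows
from \eqref{eq:rate} whenever $\cK$ has positive distance from the complement
of $U\times V$. This covers every compact subset, and every sufficiently small
neighbourhood $U'\times V'$ of a given parameter. Their Assumption~1 only asks
for the existence of a neighbourhood, so $U'\times V'$ is an admissible choice
there. One may also take $\cK=U\times V$ if this set is convex and contains the
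values of $\hat\vt_n$.
\end{remark}

Without such a reading, uniformity up to the boundary of $U\times V$ is false,
because nothing is assumed about the parametrization outside this set.

\begin{example}[Gamma distribution]
Take scale $\theta$, shape $\xi$, $U=V=(1,2)$, the usual moment estimators, and
a single region with $|R|=\lfloor n^{d/4}\rfloor$. With
$u=\sum_{i\in R}Y_i/(|R|\theta\xi)$ we have $T_R^2=2|R|\xi(u-1-\log u)$ and
$Z_R^2=|R|\xi(u-1)^2$. With probability tending to one, $u\ge1/8$ on all of
$U\times V$, so Assumption~\ref{ass:model} holds. So does \eqref{eq:rate}, with
$s_n=n^{d/2}$. Both remain true if the labels $\theta$ and $\theta+1$ of the
distributions are exchanged for all $\theta\in[2,3)$. But at
$\theta_0=2-n^{-d}$ the estimate falls into $[2,3)$ with probability tending to
$1/2$. The fitted scale is then close to $3$, so $T_R(Y,\hat\vt_n)$ is of order
$|R|^{1/2}$, whereas $X_R$ is standard normal.
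\end{example}

\subsection{Main result and implications}

\begin{theorem}[Gaussian approximation]\label{thm:main}
Suppose that Assumptions~\ref{ass:model}--\ref{ass:omega}, \eqref{eq:rate} and
\eqref{eq:segment} hold, and that $\log^3n=\cO(r_n)$ and $m_n=\cO(s_n^2)$.
For each $n$ and $\vt_0\in\cK$, the field $Y$ can be realized together with an
i.i.d.\ standard normal field $X$ in such a way that
\begin{equation}\label{eq:main}
|\hat T_n-M_n(X)|=\OP\left(\log^{\ta}(n)
\Bigl(\frac{\log n}{r_n^{1/6}}+\frac{\sqrt{m_n}}{s_n}\Bigr)\right).
\end{equation}
\end{theorem}

\begin{cor}[The theorem of KMW]\label{cor:kmw}
If the scale conditions in Theorem~\ref{thm:main} are replaced by
\eqref{eq:scales}, then
\[
|\hat T_n-M_n(X)|=\OP\Bigl(\bigl(\log^{6+6\ta}(n)/r_n\bigr)^{1/6}\Bigr).
\]
In particular, \eqref{eq:kmw} holds.
\end{cor}

\begin{proof}
Since $\gamma\ge12+6\ta$, \eqref{eq:scales} implies the scale conditions of
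the theorem. For large $n$ we have $1\le r_n\le m_n\le s_n$ and hence
$\sqrt{m_n}/s_n\le r_n^{-1/2}$, so the first term in \eqref{eq:main} dominates.
Finally, $\log^{6+6\ta}(n)/r_n\le\log^\gamma(n)/r_n\le1$ for large $n$, and
$x^{1/6}\le x^{1/8}$ on $[0,1]$.
\end{proof}

\section{Discussion}\label{sec:discussion}

At the parametric rate $s_n=n^{d/2}$, the bound \eqref{eq:main} tends to zero
as soon as $\log^{6+6\ta}n=o(r_n)$ and $m_n=o(n^d/\log^{2\ta}n)$. Condition
\eqref{eq:scales} requires $m_n=o(n^{d/2})$. For $\tw\equiv1$, the regions may
thus occupy any vanishing fraction of the grid.

We have aimed at a short argument and do not claim that the rate is optimal.
Sharp bounds in Kolmogorov distance for high-dimensional maxima, with much
longer proofs, are given by \citet{cckk26}. Like \eqref{eq:kmw}, our result is
a coupling under the global null hypothesis. Turning it into a statement on
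rejection probabilities also involves anti-concentration of $M_n(X)$, which we
do not treat here.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Preparations}

The Wasserstein distance between the laws of two real random variables is
\[
\rho(A,B):=\int_\R\bigl|\PP[A\le x]-\PP[B\le x]\bigr|\,dx .
\]
Since $|A-B|=\int|\mathbf 1_{A\le x}-\mathbf 1_{B\le x}|\,dx$, we have
$\rho(A,B)\le\E|A-B|$. Equality holds if $A$ and $B$ are quantile transforms of
the same uniform variable, because the events $\{A\le x\}$ and $\{B\le x\}$ are
then nested.

\begin{lem}[Coupling]\label{lem:coupling}
Let $\mu,\nu$ be laws on $\R$ with mean $0$ and variance $1$, and suppose that
$\int|y|^3e^{\kappa|y|}(\mu+\nu)(dy)\le L$ for some $\kappa\in(0,1]$ and
$L<\infty$. Let $I$ be a finite set and
\[
h(z)=\max_{1\le k\le p}\ell_k(z),\qquad \ell_k(z)=\langle a_k,z\rangle+b_k,
\qquad a_k\in\R^I,\ b_k\in\R .
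\]
Then there is a coupling of $Z\sim\mu^{\otimes I}$ and $X\sim\nu^{\otimes I}$
with
\[
\E|h(Z)-h(X)|\le\frac2\kappa\,(2\log p+4+L)\max_k\|a_k\|_3 .
\]
\end{lem}

\begin{proof}
It suffices to bound $\rho(h(Z),h(X))$. Indeed, we may couple the values of
$h(Z)$ and $h(X)$ by the quantile transform, and then draw $Z$ and $X$ from
their conditional laws given these values. If all $a_k$ vanish there is nothing
to prove. Otherwise we multiply $h$ by a positive constant so that
$\max_k\|a_k\|_3=\kappa/2$.

\emph{Step 1: smoothing.}
Put $S=\sum_ke^{\ell_k}$, so that $0\le\log S-h\le\log p$. Let $G$ be
independent of $Z$ and $X$ with $\PP[G\le x]=\exp(-e^{-x})$. Then $\E|G|\le2$
and
\[
\PP[\log S(z)+G\le x]=\exp\bigl(-e^{-x}S(z)\bigr)=:g_x(z).
\]
The triangle inequality for $\rho$ gives
\[
\rho(h(Z),h(X))\le2(\log p+2)+D,\qquad
D:=\int_\R|\E g_x(Z)-\E g_x(X)|\,dx .
\]
It remains to show that $D\le L$.

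\emph{Step 2: one coordinate.}
Consider the probability weights $\pi_k=e^{\ell_k}/S$ and put
$q_i=\sum_k\pi_k|a_{ki}|^3$ for $i\in I$. With $e_i$ the $i$th unit vector,
\begin{equation}\label{eq:q}
\sum_{i\in I}q_i(z)\le\frac18,\qquad q_i(z+ye_i)\le e^{\kappa|y|}q_i(z).
\end{equation}
The first bound holds as $\|a_k\|_3\le1/2$. The second holds as
$|a_{ki}|\le\kappa/2$, so that the numerator and the denominator of $\pi_k$
each change by a factor of at most $e^{\kappa|y|/2}$.

Write $w=e^{-x}S(z)$, and let primes denote derivatives in $z_i$. By Jensen's
inequality, $|w^{(j)}|\le w\sum_k\pi_k|a_{ki}|^j\le w\,q_i^{j/3}$ for
$j=1,2,3$. Hence
\[
|g_x'''(z)|=\bigl|-w'''+3w'w''-(w')^3\bigr|\,e^{-w}
\le q_i(z)\,(w+3w^2+w^3)\,e^{-w}.
\]
For fixed $z$ we substitute $w$ for $x$, with $|dx|=dw/w$, and obtain
\begin{equation}\label{eq:third}
\int_\R|g_x'''(z)|\,dx\le q_i(z)\int_0^\infty(1+3w+w^2)e^{-w}\,dw=6q_i(z).
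\end{equation}
The signed measure $\mu-\nu$ annihilates polynomials of degree at most two.
Taylor's formula therefore gives
\begin{align*}
\Delta_ig_x(z)&:=\int g_x(z+ye_i)\,(\mu-\nu)(dy)\\
&=\int\frac{y^3}2\int_0^1(1-s)^2g_x'''(z+sye_i)\,ds\,(\mu-\nu)(dy).
\end{align*}
By \eqref{eq:third} and \eqref{eq:q},
\begin{equation}\label{eq:swap}
\int_\R|\Delta_ig_x(z)|\,dx\le q_i(z)\int|y|^3e^{\kappa|y|}(\mu+\nu)(dy)
\le L\,q_i(z).
\end{equation}

\emph{Step 3: all coordinates.}
For $t\in[0,1]$, let $W$ have i.i.d.\ coordinates with law $t\mu+(1-t)\nu$
under $\E_t$. Let $W^i$ be $W$ with its $i$th coordinate set to zero. Then
$\E_tg_x(W)$ is a polynomial in $t$, and the product rule gives
\[
\frac{d}{dt}\E_tg_x(W)=\sum_{i\in I}\E_t\Delta_ig_x(W^i).
\]
By \eqref{eq:q}, $q_i(W)\ge e^{-|W_i|}q_i(W^i)$. The two factors on the right
are independent, and $\E_te^{-|W_i|}\ge e^{-\E_t|W_i|}\ge e^{-1}$ because $W_i$
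has second moment one. Thus $\E_tq_i(W^i)\le e\,\E_tq_i(W)$. Integrating over
$t$ and $x$ and using \eqref{eq:swap} and \eqref{eq:q}, we conclude that
\[
D\le L\int_0^1\sum_{i\in I}\E_tq_i(W^i)\,dt
\le eL\int_0^1\E_t\sum_{i\in I}q_i(W)\,dt\le\frac{eL}8\le L.\qedhere
\]
\end{proof}

From now on the hypotheses of Theorem~\ref{thm:main} are in force, and
$Z:=Z(\vt_0)$. Assumption~\ref{ass:model}(a) gives $|m(\vt_0)|\le c_1/c_2$, and
with (b) it follows that $\PP[|Z_i|>t]\le c_1e^{c_1}e^{-c_2\sqrt{c_v}\,t}$.
So Lemma~\ref{lem:coupling} applies to $Z$ and a standard normal field $X$,
with $\kappa=\min\{1,c_2\sqrt{c_v}/2\}$ and $L$ independent of $n$ and $\vt_0$.
Moreover, $\max_{R\in\cR}|z_R|$ is the maximum of $p=2\,\#\cR$ linear functions
with slopes $\pm|R|^{-1/2}\mathbf 1_R$. By Assumption~\ref{ass:regions} and the
definition of $\cR$,
\begin{equation}\label{eq:slopes}
\log p=\cO(\log n),\qquad
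\bigl\||R|^{-1/2}\mathbf 1_R\bigr\|_3=|R|^{-1/6}\le r_n^{-1/6}.
\end{equation}

\subsection{Removing the estimator}

\begin{lem}[Linearization]\label{lem:linear}
We have
\[
\max_{R\in\cR}\bigl|T_R(Y,\hat\vt_n)-|Z_R|\bigr|
=\OP\Bigl(\frac{\log n}{\sqrt{r_n}}+\frac{\sqrt{m_n}}{s_n}\Bigr).
\]
\end{lem}

\begin{proof}
Jensen's inequality gives $\exp(\lambda\,\E\max_R|X_R|)\le pe^{\lambda^2/2}$
for all $\lambda>0$, and hence $\E\max_R|X_R|\le\sqrt{2\log p}$. By
Lemma~\ref{lem:coupling}, \eqref{eq:slopes} and $\log^3n=\cO(r_n)$,
\begin{equation}\label{eq:max}
\E\max_R|Z_R|\le\sqrt{2\log p}+\cO\bigl(r_n^{-1/6}\log n\bigr)
=\cO\bigl(\sqrt{\log n}\bigr).
\end{equation}

We may work on the event in \eqref{eq:segment} intersected with
$\{\varepsilon_n\le1\}$, whose probability tends to one uniformly. Put
$\hat Z_R:=Z_R(\hat\vt_n)$. Then
\[
\hat Z_R-Z_R=\left(\sqrt{\frac{v(\vt_0)}{v(\hat\vt_n)}}-1\right)Z_R
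+|R|^{1/2}\,\frac{m(\vt_0)-m(\hat\vt_n)}{\sqrt{v(\hat\vt_n)}} .
\]
By the mean value theorem, Assumption~\ref{ass:model}(b)--(d) and
\eqref{eq:rate}, the bracket and the last fraction are both $\OP(s_n^{-1})$.
Neither depends on $R$. From \eqref{eq:max} and $\log n=\cO(m_n)$ we get
\begin{equation}\label{eq:plugin}
\max_R|\hat Z_R-Z_R|=\OP\bigl(\sqrt{m_n}/s_n\bigr).
\end{equation}
As $m_n=\cO(s_n^2)$, this also shows $\max_R|\hat Z_R|=\OP(\sqrt{\log n})$.

Finally, we apply Assumption~\ref{ass:model}(e) at $\hat\vt_n$, together with
$|a-b|\le|a^2-b^2|/b$ for $a\ge0$, $b>0$. This gives
\[
\max_R\bigl|T_R(Y,\hat\vt_n)-|\hat Z_R|\bigr|
\le\frac{2C_T}{\sqrt{r_n}}\max_R\hat Z_R^2
=\OP\Bigl(\frac{\log n}{\sqrt{r_n}}\Bigr).
\]
Regions with $\hat Z_R=0$ do not contribute, since (e) forces
$T_R(Y,\hat\vt_n)=0$ there. Adding \eqref{eq:plugin} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

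\begin{proof}
The function $M_n$ is the maximum of the $p$ affine functions
\[
z\mapsto\pm\tw(|R|)\,z_R-\tw(|R|)\,\omega_n(|R|),\qquad R\in\cR,
\]
and $\max_R\tw(|R|)=\cO(\log^{\ta}n)$ by Assumption~\ref{ass:omega}.
Lemma~\ref{lem:coupling} and \eqref{eq:slopes} provide a coupling of $X$ with
$Z$, and thereby with $Y=m(\vt_0)+\sqrt{v(\vt_0)}\,Z$, such that
\[
\E|M_n(Z)-M_n(X)|=\cO\bigl(r_n^{-1/6}\log^{1+\ta}n\bigr).
\]
Furthermore,
\[
|\hat T_n-M_n(Z)|\le\max_R\tw(|R|)\cdot
\max_R\bigl|T_R(Y,\hat\vt_n)-|Z_R|\bigr| .
\]
Markov's inequality for the first difference and Lemma~\ref{lem:linear} for
the second yield \eqref{eq:main}. All bounds are uniform over $\vt_0\in\cK$.
\end{proof}

\end{document}
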